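\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Universality of convex order]{Every compact convex set is a section of the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every closed convex subset of the probability simplex in $\R^m$ has the form
\[
\{w:\ \mu\preceq_c w_1\nu_1+\dots+w_m\nu_m\},
\]
where $\preceq_c$ is the convex order and the measures are elementary. They can be taken to be finitely supported laws in the plane convolved with a fixed geometric law, mixtures of uniform laws on segments in $\R^3$, laws with concave piecewise affine densities in $\R^4$, or uniform laws on convex polytopes in $\R^5$. The number of parameters depends only on $m$. The parameters can be chosen rational exactly when the set is defined by a computable sequence of linear inequalities. Hence the explicit criteria for convex order on the line have no counterpart in any dimension $d\ge2$. For instance, no algorithm decides whether the uniform laws on two rational convex polytopes in $\R^5$ are in convex order. We also show that the number of atoms needed in the optimal transport test of Wiesel and Zhang has no computable bound.
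\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments. We write $\mu\preceq_c\nu$ if
\[
\int f\,d\mu\le\int f\,d\nu\qquad\text{for every convex }f:\R^d\to\R.
\]
By Strassen's theorem \cite{Str}, this holds if and only if there is a martingale coupling, that is, a pair $X\sim\mu$, $Y\sim\nu$ with $\E[Y|X]=X$. Convex order is therefore the feasibility condition of martingale optimal transport.

For $d=1$ one checks it by comparing call prices or integrated quantiles. Looking for a substitute in higher dimensions, Wiesel and Zhang \cite{WZ} extended a result of Carlier \cite{Car} as follows. Let $C(\mu,\rho)$ be the supremum of $\int\langle x,y\rangle\,d\pi$ over all couplings $\pi$ of $\mu$ and $\rho$. Then
\begin{equation}\label{eq:WZ}
V(\mu,\nu):=\inf_\rho\big(C(\nu,\rho)-C(\mu,\rho)\big)=\inf_f\Big(\int f\,d\nu-\int f\,d\mu\Big),
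\end{equation}
where $\rho$ ranges over the laws on the unit ball and $f$ over the convex $1$-Lipschitz functions. Thus $\mu\preceq_c\nu$ if and only if $V(\mu,\nu)=0$. This criterion still involves an infinite-dimensional search. Later work gave statistical tests \cite{KKRW}, further examples in which one-dimensional projections fail to detect the order \cite{Pin,Gue}, and explicit criteria for certain Gaussian mixtures \cite{JP,Gue}. Gu\'eant \cite[Section 1.2]{Gue} describes the search for tractable analytic criteria in dimension $d\ge2$, comparable to the scalar ones, as an open challenge.

We show that such criteria do not exist, even for very simple measures. This follows from a complete description of the conditions that convex order can impose on the weights of a mixture. Consider four classes:
\begin{itemize}
\item $\cE_2$: the laws of $X+(G,0)$, where $X\in\R^2$ takes finitely many values and $G$ is independent of $X$ with $\mathbb P(G=n)=2^{-n-1}$, $n\ge0$;
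\item $\cE_3$: finite mixtures of uniform laws on nondegenerate segments in $\R^3$;
\item $\cE_4$: laws on $[0,1]^4$ whose density is a minimum of finitely many affine functions;
\item $\cE_5$: uniform laws on full-dimensional convex polytopes in $\R^5$.
\end{itemize}
A member of $\cE_d$ is given by a finite list of weighted atoms, weighted segments, affine functions or linear inequalities, respectively. Redundant entries are allowed. The length of the list is its \emph{size} and the numbers in the list are its \emph{parameters}. It is \emph{rational} if all parameters are rational.

Let $\Delta_m$ be the set of probability vectors in $\R^m$. By strict separation, each closed convex $Z\subseteq\Delta_m$ can be written as
\begin{equation}\label{eq:Z}
Z=\{w\in\Delta_m:\ \langle a^j,w\rangle\ge0\text{ for all }j\in\N\},\qquad a^j\in\mathbb Z^m.
\end{equation}
We call $Z$ \emph{effective} if the sequence $(a^j)$ can be chosen computable.

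\begin{theorem}\label{thm:main}
For each $m\ge2$ there is $N\in\N$ such that the following holds for all $d\in\{2,3,4,5\}$ and all closed convex $Z\subseteq\Delta_m$.
\begin{enumerate}[(i)]
\item There are $\mu,\nu_1,\dots,\nu_m\in\cE_d$ of size at most $N$ with
\begin{equation}\label{eq:main}
Z=\Big\{w\in\Delta_m:\ \mu\preceq_c\sum_{i=1}^mw_i\nu_i\Big\}.
\end{equation}
\item These measures can be chosen rational if and only if $Z$ is effective.
\item The mixture in \eqref{eq:main} can be replaced by a single $\nu_w\in\cE_d$ of size at most $N$ whose parameters are affine functions of $w$. For effective $Z$ these functions have rational coefficients.
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:main} is always closed and convex. The theorem says that it has no further structure.

\begin{corollary}\label{cor:und}
For $d\in\{2,3,4,5\}$, no algorithm decides whether $\mu\preceq_c\nu$ for rational $\mu,\nu\in\cE_d$. The problem is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. This remains true for a suitable fixed $\mu$ and for $\nu$ of bounded size.
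\end{corollary}

Taking products with the uniform law on a cube carries both statements to all higher dimensions.

The closest earlier result known to us is due to Johansen \cite{Joh} and Bronshtein \cite{Bro}: for $d\ge2$ the extremal convex functions are dense among all convex functions. This obstructs a small family of test functions that works for all measures. It does not exclude a formula or an algorithm for a given parametric class. Indeed, for finitely supported measures convex order is a linear program in every dimension. We use Johansen's idea that a polyhedral convex function with a connected trivalent crease pattern is rigid. We also use the principle, familiar from \cite{DT,OS}, that a convex function with equal integrals under $\mu$ and $\nu$ confines all martingale couplings. Our encoding of Turing machines by piecewise linear maps follows Moore \cite{Moo} and Siegelmann and Sontag \cite{SS}. A finite relative of Theorem \ref{thm:main} is the universality of three-way transportation polytopes \cite{DO}.

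The proof has three parts. We first describe $Z$ by an infinite linear program in which one block of inequalities is repeated. We then realize any such block by a finitely supported signed measure on a square, and place infinitely many squares in a row. Finally we wind the row into spirals, along which the infinitely many atoms merge into finitely many segments.

Section \ref{sec:dis} discusses the theorem and Section \ref{sec:proof} proves it. Sections \ref{sec:num} and \ref{sec:arb} treat numerical tests and arbitrage. The corollaries are proved in Section \ref{sec:rem}.

\section{Discussion and consequences of the main result}\label{sec:dis}

Dimension two is the exact threshold. For $d=1$, convex order means that the means agree and
\[
u(K):=\int(x-K)^+\,(\nu-\mu)(dx)\ge0\qquad\text{for all }K\in\R.
\]
For laws with finitely many atoms and piecewise polynomial densities, this is a first-order statement over the real field. By Tarski's theorem \cite{Tar} it is decidable, and the sets \eqref{eq:main} are semialgebraic. For laws of $X+G$ with $X$ finitely valued, $u$ is piecewise linear and $u(K+1)=u(K)/2$ for large $K$. Finitely many strikes then suffice, and the sets \eqref{eq:main} are polytopes.

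\begin{example}
Let $H\subseteq\N$ be the halting set and $\vartheta=1-\sum_{j\in H}2^{-j-1}$, a number that is not computable. The set $\{w\in\Delta_2:w_1\le\vartheta\}$ is effective. Hence there are rational $\mu,\nu_1,\nu_2\in\cE_2$ such that, for $t\in[0,1]$, we have $\mu\preceq_ct\nu_1+(1-t)\nu_2$ exactly when $t\le\vartheta$.
\end{example}

One might still hope for a closed formula involving transcendental functions. Recall that an expansion of the real field is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals. The expansion by $\exp$ and all restricted analytic functions is an example \cite{DM}.

\begin{corollary}\label{cor:omin}
There is $N$ such that, for $d\in\{2,3,4,5\}$, the set of parameters of pairs $\mu\preceq_c\nu$ in $\cE_d$ of size $N$ is not definable in any o-minimal expansion of the real field. In particular, it is not described by a finite formula built from polynomials, $\exp$, $\log$, inequalities and quantifiers over real numbers.
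\end{corollary}

We do not know the least possible dimension for the other three types of measures. In particular, we leave open whether convex order is decidable for mixtures of segments in the plane, or for convex polytopes in dimensions two to four.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We write $\sigma(f)=\int f\,d\sigma$. A signed measure $\sigma$ with finite first moment is \emph{balanced} if it annihilates affine functions. We write $\sigma\succeq0$ if $\sigma(f)\ge0$ for all convex Lipschitz $f$. Every convex function is an increasing limit of finite maxima of affine functions, so $\mu\preceq_c\nu$ is equivalent to $\nu-\mu\succeq0$. Inequalities between vectors, and their positive and negative parts, are taken coordinatewise.

The necessity in (ii) is immediate. By the same approximation and continuity in the coefficients, it suffices to test finite maxima $f$ of rational affine functions. For rational measures the numbers $\nu_i(f)-\mu(f)$ are rational and can be computed. For $d=2$ this uses that $f$ is eventually affine on each horizontal ray. The inequalities $\sum_iw_i(\nu_i(f)-\mu(f))\ge0$ show that $Z$ is effective.

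It remains to construct the measures. Fix $Z$ and a representation \eqref{eq:Z}, computable if $Z$ is effective.

\subsection{Convex sets and infinite linear programs}

\begin{proposition}\label{prop:chain}
There are polytopes $K_0,K_1\subseteq[-1,1]^k\times[-1,1]^k$ such that $w\in\Delta_m$ belongs to $Z$ if and only if there is a sequence $(z_n)_{n\ge0}$ with
\begin{equation}\label{eq:chain}
z_0=(w,0,\dots,0),\qquad(z_0,z_1)\in K_0,\qquad(z_n,z_{n+1})\in K_1\quad(n\ge1).
\end{equation}
The dimension $k$ and the number of defining inequalities are bounded in terms of $m$. The inequalities are rational if $Z$ is effective.
\end{proposition}

\begin{proof}
\emph{Step 1: a word describing $Z$.} Write each $a^j$ as $\sum_{i=1}^L2^{i-1}\epsilon_i$ with $\epsilon_i\in\{-1,0,1\}^m$, and form the block $\epsilon_1\cdots\epsilon_L\#$. Concatenating the blocks gives an infinite word over a finite alphabet. Read this word with a register $\omega$, initially $0$. The letter $\epsilon$ replaces $\omega$ by $(\omega+\langle\epsilon,w\rangle)/2$, and the letter $\#$ resets it to $0$. Then $|\omega|\le1$ throughout, and $\omega=2^{-L}\langle a^j,w\rangle$ just before the $j$th reset. So $w\in Z$ if and only if $\omega\ge0$ before every reset.

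\emph{Step 2: a recursion producing the word.} We use Turing machines with a two-sided binary tape. In each state the machine performs one fixed action: it moves left, moves right, or writes a given bit. The next state depends on the current state and on the bit scanned before the action. Some states carry a letter, which is output at every visit.

For general $Z$, write a fixed-length binary code of the word on the tape and take a machine that reads it and outputs the letters. For effective $Z$, take a universal machine and write a program for the word on the tape, using finitely many ones. In either case the machine depends only on $m$, and it runs forever.

Let $(b_j)_{j\in\mathbb Z}$ be the tape, with $b_0$ scanned, and let $p_q\in\{0,1\}$ indicate that the state is $q$. Put
\[
r=2\sum_{j\ge0}b_j3^{-j-1},\qquad l=2\sum_{j\ge1}b_{-j}3^{-j}.
\]
Then $b_0=3(r-\frac13)^+-3(r-\frac23)^+$, and $b_{-1}$ is the same function of $l$. Moving right, moving left and writing $b$ replace $(l,r)$ by
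\[
\big(\tfrac{l+2b_0}3,\,3r-2b_0\big),\qquad\big(3l-2b_{-1},\,\tfrac{r+2b_{-1}}3\big),\qquad\big(l,\,r+\tfrac23(b-b_0)\big),
\]
respectively. Let $s\in[0,1]^M$ list the numbers $p_qg^+$, where $q$ is a state and
\[
g\in\{1,\ l,\ r,\ l-\tfrac13,\ l-\tfrac23,\ r-\tfrac13,\ r-\tfrac23\}.
\]
The quantities $p_q$, $p_ql$, $p_qr$, $p_qb_0$, $p_qb_{-1}$ and $1=\sum_qp_q$ are linear in $s$. Hence so are the next values of $p_q$, $l$ and $r$. Since $g\le1$, we have $p_qg^+=(g+p_q-1)^+$. The run of the machine is therefore given by
\begin{equation}\label{eq:relu}
s_1=\bar s,\qquad s_{n+1}=(As_n)^+,
\end{equation}
with a rational matrix $A$. The vector $\bar s$ is rational if $Z$ is effective.

\emph{Step 3: linear constraints forcing the recursion.} We use complementary slackness. Fix a rational $\beta\in(0,\frac12]$ with $\beta|A^\top\lambda|_\infty\le|\lambda|_\infty/4$ for all $\lambda$. For unknowns $s_n\in[0,1]^M$, $\lambda_n\in[0,2]^M$ and $c_n\in[0,2M]$, $n\ge1$, impose
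\begin{gather}
s_1=\bar s,\qquad c_1\le\langle\lambda_1,A\bar s\rangle,\label{eq:init}\\
s_{n+1}\ge As_n,\qquad\lambda_n\le\one+\beta A^\top\lambda_{n+1},\qquad c_n=\langle\one,s_{n+1}\rangle+\beta c_{n+1}.\label{eq:step}
\end{gather}
Under \eqref{eq:step}, telescoping gives
\begin{equation}\label{eq:gap}
\begin{split}
c_1-\langle\lambda_1,As_1\rangle=\sum_{n\ge1}\beta^{n-1}\Big[&\langle\lambda_n,s_{n+1}-As_n\rangle\\
&+\langle\one+\beta A^\top\lambda_{n+1}-\lambda_n,\,s_{n+1}\rangle\Big].
\end{split}
\end{equation}
All four vectors in the bracket are nonnegative, so \eqref{eq:init} forces every term to vanish. The vectors $\lambda_n$ and $\one+\beta A^\top\lambda_{n+1}-\lambda_n$ add up to at least $\one/2$. Thus each coordinate of $s_{n+1}$ equals either zero or the corresponding coordinate of $As_n$. As $s_{n+1}\ge(As_n)^+$, this proves \eqref{eq:relu}.

Conversely, let $(s_n)$ be given by \eqref{eq:relu}. Let $I_n$ be the diagonal $0$--$1$ matrix that marks the positive coordinates of $As_n$. By the contraction principle, the equations $\lambda_n=I_n(\one+\beta A^\top\lambda_{n+1})$ have a solution with all $\lambda_n\in[0,2]^M$. Set $c_n=\sum_{j\ge0}\beta^j\langle\one,s_{n+j+1}\rangle$. Then \eqref{eq:step} holds and the right side of \eqref{eq:gap} vanishes, so \eqref{eq:init} holds too.

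\emph{Step 4: the register.} Add unknowns $w_n\in\Delta_m$ and $\omega_n\in[-1,1]$ with $w_1=w$, $w_{n+1}=w_n$ and $\omega_1=0$. Let $L_q(\omega,w)$ be the linear update from Step 1 for the letter of the state $q$, with $L_q(\omega,w)=\omega$ if $q$ has no letter. Let $p_{q,n}$ be the coordinate $p_q$ of $s_n$, and impose
\begin{align*}
|\omega_{n+1}-L_q(\omega_n,w_n)|&\le2(1-p_{q,n})&&\text{for all states }q,\\
\omega_n&\ge p_{q,n}-1&&\text{for all states $q$ with letter }\#.
\end{align*}
These constraints are vacuous when $p_{q,n}=0$. By Step 3 they say exactly that $\omega_n$ is the register and that it is nonnegative before each reset. So the whole system is solvable if and only if $w\in Z$. It has the form \eqref{eq:chain} with $z_n=(w_n,s_n,\lambda_n/2,c_n/(2M),\omega_n)$ for $n\ge1$.
\end{proof}

\subsection{Linear inequalities on a square}

Fix $J\in\N$ and put $v_j=j/(J+1)$. For $1\le j\le J$ define a call payoff and a signed measure on $[0,1]$ by
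\[
h_j(v)=(v-v_j)^+,\qquad\tau_j=(J+1)(\delta_{v_{j-1}}-2\delta_{v_j}+\delta_{v_{j+1}}).
\]
Then $\tau_i(h_j)=\one_{\{i=j\}}$. Write $\tau_y=\sum_jy_j\tau_j$ and $\eta(h)=(\eta(h_j))_{j\le J}$. The next result imposes arbitrary monotone linear inequalities on the call prices along two sides of $D=[0,1]^2$.

\begin{proposition}\label{prop:square}
Let $\cU=\{y\in\R^{2J}:\langle\alpha^r,y\rangle\ge\gamma_r,\ 1\le r\le R\}$, where all $\alpha^r\ge0$. There is a finitely supported balanced signed measure $\sigma$ on $D$ with the following properties.
\begin{enumerate}[(a)]
\item If $(y,y')\in\cU\cap[-1,1]^{2J}$, then $\sigma+\delta_0\otimes\tau_y+\delta_1\otimes\tau_{y'}\succeq0$.
\item If $\eta,\eta'$ are finite signed measures on $[0,1]$ and $\sigma+\delta_0\otimes\eta+\delta_1\otimes\eta'\succeq0$, then $(\eta(h),\eta'(h))\in\cU$.
\end{enumerate}
The number of atoms is bounded in terms of $J$ and $R$. If the inequalities are rational, so is $\sigma$.
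\end{proposition}

\begin{proof}
\emph{Step 1: a convex function for each inequality.} Define $g_r\ge0$ on $\partial D$ by
\[
g_r(0,v)=\sum_{j\le J}\alpha^r_jh_j(v),\qquad g_r(1,v)=\sum_{j\le J}\alpha^r_{J+j}h_j(v),
\]
and by affine interpolation on the horizontal sides. Let $B=\{0,1\}\times\{v_0,\dots,v_{J+1}\}$. The \emph{star} with centre $o$ is the union of the segments from $o$ to the points of $B$.

Choose rational centres $o_1,\dots,o_R$ in the open square, one after another. Each new centre must avoid the finitely many lines joining a point of $B$ to an earlier centre or to an interior crossing of two earlier stars. Then no centre lies on another star. In the open square, two stars meet only in transversal crossings, and no three stars meet.

For $\Lambda>0$ define $\Phi_r:\R^2\to[0,\infty)$ by
\[
\Phi_r(o_r+t(x-o_r))=t\,(g_r(x)+\Lambda),\qquad x\in\partial D,\ t\ge0.
\]
This function is affine between consecutive rays from $o_r$ through $B$. Across a ray that does not pass through a corner, its normal derivative has a nonnegative jump, because $g_r$ is convex on each side. Across a ray through a corner, the jump is affine in $\Lambda$ with positive slope. For large $\Lambda$, therefore, $\Phi_r$ is convex on every segment avoiding $o_r$. By continuity it is convex on $\R^2$.

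Choose $\epsilon>0$ so small that the polygons $P_r=\{\Phi_r\le\epsilon\}$ are disjoint, lie in the open square, and miss all stars but their own. Put
\[
f_r=\max(\Phi_r,\epsilon)-\Lambda.
\]
This function is convex and Lipschitz, and equals $g_r$ on $\partial D$. Let $\Gamma_r$ be its set of nondifferentiability in the open square. It consists of $\partial P_r$ and one radial segment from each vertex of $P_r$ to $B$. So $\Gamma_r$ is connected, and exactly three pairwise nonparallel edges meet at each vertex of $P_r$. Every other node of the graph $\Gamma=\bigcup_r\Gamma_r$ is a transversal crossing of two segments.

\emph{Step 2: rigidity.} The graph $\Gamma$ divides $D$ into closed \emph{cells}. They are the regions on which the convex function $\sum_rf_r$ is affine, so they are convex polygons. Let $E$ be the space of continuous functions on $D$ that are affine on each cell. We claim that $E$ is spanned by $f_1,\dots,f_R$ and the affine functions.

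Let $f\in E$. When an edge $e$ is crossed in the direction of a unit normal $n_e$, the gradient of $f$ jumps by $j_en_e$ for a scalar $j_e$. Going around a node gives $\sum_ej_en_e=0$. At a crossing, this forces equal values of $j_e$ on opposite edges. At a vertex of $P_r$, it forces all three jumps to vanish as soon as one does. Hence, if $f$ has no jump across one edge of $\Gamma_r$, it has none across any edge of $\Gamma_r$.

Let $a$ be the midpoint of a side of $P_r$, and let $b$ be a short vector transversal to that side. Let $\theta_r$ be the positive multiple of $\delta_{a-b}-2\delta_a+\delta_{a+b}$ with $\theta_r(f_r)=1$. Then $\theta_r\succeq0$, and on $E$ the functional $\theta_r$ is a positive multiple of the jump across that side. In particular $\theta_r(f_{r'})=0$ for $r'\ne r$. So $f-\sum_r\theta_r(f)f_r$ has no jumps at all and is affine. This proves the claim.

\emph{Step 3: splitting over the cells.} For $j\le J$ let $\eta_j=\delta_0\otimes\tau_j$ and $\eta_{J+j}=\delta_1\otimes\tau_j$. These measures are balanced and satisfy $\eta_j(f_r)=\alpha_j^r$. By Step 2, the measures
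\[
\kappa_j=\eta_j-\sum_r\alpha_j^r\theta_r,\qquad 1\le j\le2J,
\]
annihilate $E$.

Let $B'$ consist of $B$, the atoms of the $\theta_r$, and the vertices of the cells. For a cell $\Omega$, let $E_\Omega\subseteq\R^{B'}$ be the space of functions that agree on $B'\cap\Omega$ with an affine function. The intersection of two cells is empty, a point or a segment, and its extreme points lie in $B'$. Hence the affine pieces of a function in $\bigcap_\Omega E_\Omega$ fit together continuously, and $E|_{B'}=\bigcap_\Omega E_\Omega$. The annihilator of this intersection is the sum of the annihilators. Thus $\kappa_j=\sum_\Omega\kappa_{j\Omega}$, where $\kappa_{j\Omega}$ is balanced and supported on $B'\cap\Omega$.

The two parts of the Jordan decomposition of $\kappa_{j\Omega}$ have the same mass $c$ and, if $c>0$, the same barycentre $x\in\Omega$. Put $\xi_{j\Omega}=|\kappa_{j\Omega}|-2c\,\delta_x$, or zero if $c=0$. This measure is balanced and supported on $\Omega$, so it annihilates $E$. By Jensen's inequality, for $|t|\le1$,
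\begin{equation}\label{eq:cell}
\xi_{j\Omega}+t\kappa_{j\Omega}=(1+t)(\kappa_{j\Omega}^+-c\,\delta_x)+(1-t)(\kappa_{j\Omega}^--c\,\delta_x)\succeq0.
\end{equation}

\emph{Step 4: conclusion.} Set $\sigma=\sum_{j,\Omega}\xi_{j\Omega}-\sum_r\gamma_r\theta_r$. Then $\sigma(f_r)=-\gamma_r$, and testing against $f_r$ gives (b). For $y\in\R^{2J}$,
\[
\sigma+\sum_jy_j\eta_j=\sum_r\big(\langle\alpha^r,y\rangle-\gamma_r\big)\theta_r+\sum_{j,\Omega}(\xi_{j\Omega}+y_j\kappa_{j\Omega}),
\]
so (a) follows from \eqref{eq:cell}. The atoms of $\sigma$ are points of $B'$ and at most $2J$ barycentres per cell, which bounds their number. For rational data, every choice above can be made rational.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the planar case}

Let $D_n=[n,n+1]\times[0,1]$ and $\mathbb S=\bigcup_{n\ge0}D_n$. Let $S$ denote translation of measures by $(1,0)$. We call two laws $\mu,\nu$ on $\mathbb S$ with finite first moments \emph{chained} if $\nu-\mu$ is a sum over $n\ge0$ of balanced measures on $D_n$ with total variation $O(2^{-n})$.

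\begin{lemma}\label{lem:stay}
If $(X,Y)$ is a martingale coupling of chained laws, then almost surely $X\in D_n$ implies $Y\in D_n$.
\end{lemma}

\begin{proof}
The function $|x_1-n|$ is affine on every square, so $\E|Y_1-n|=\E|X_1-n|$. The conditional Jensen inequality gives $\E[|Y_1-n|\mid X]=|X_1-n|$. Since also $\E[Y_1-n\mid X]=X_1-n$, we get $Y_1\ge n$ on $\{X_1\ge n\}$ and $Y_1\le n$ on $\{X_1\le n\}$.
\end{proof}

Take $K_0,K_1$ from Proposition \ref{prop:chain} and put $J=2k$. We make their inequalities monotone by doubling the variables. Write $y=(z,\bar z)$ and $y'=(z',\bar z')$. For $\iota\in\{0,1\}$ define $\cU_\iota$ by declaring that $(-y,y'/2)\in\cU_\iota$ if $z+\bar z\le0$, $z'+\bar z'\ge0$, and
\[
-\langle a^-,z\rangle-\langle a^+,\bar z\rangle+\langle b^+,z'\rangle+\langle b^-,\bar z'\rangle\ge\gamma
\]
for each defining inequality $\langle a,z\rangle+\langle b,z'\rangle\ge\gamma$ of $K_\iota$. Proposition \ref{prop:square} applies to $\cU_\iota$ and yields a measure $\sigma_\iota$.

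Put $y_0=(z_0,-z_0)$ with $z_0=(w,0,\dots,0)$, and consider the conditions
\begin{equation}\label{eq:mono}
(-y_n,y_{n+1}/2)\in\cU_{n\wedge1},\qquad n\ge0.
\end{equation}
They force $y_n=(z_n,-z_n)$ for all $n$, and then reduce to \eqref{eq:chain}. So \eqref{eq:mono} is solvable if and only if $w\in Z$, and every solution has $y_n\in[-1,1]^J$. Define
\[
\Sigma_w=\sum_{n\ge0}\sigma^{(n)},\qquad\sigma^{(0)}=\sigma_0-\delta_0\otimes\tau_{y_0},\qquad\sigma^{(n)}=2^{-n}S^n\sigma_1\quad(n\ge1).
\]
Then $\Sigma_w=\sum_iw_i\Sigma_{e_i}$, where $e_1,\dots,e_m$ are the vertices of $\Delta_m$. The measure $\Sigma_i'=2\Sigma_{e_i}-S\Sigma_{e_i}$ has finite support and mass zero, and $\Sigma_{e_i}=\sum_n2^{-n-1}S^n\Sigma_i'$. Let $c$ be the mass of $\mu'=\delta_{(0,0)}+\sum_i|\Sigma_i'|$, and put
\[
\mu=\frac1c\sum_{n\ge0}2^{-n-1}S^n\mu',\qquad\nu_i=\frac1c\sum_{n\ge0}2^{-n-1}S^n(\mu'+\Sigma_i'),\qquad\nu_w=\sum_iw_i\nu_i.
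\]
These laws belong to $\cE_2$. Since $\nu_w-\mu=\Sigma_w/c$, the laws $\mu,\nu_w$ are chained.

Suppose $w\in Z$, and let $(y_n)$ solve \eqref{eq:mono}. By telescoping and Proposition \ref{prop:square}(a),
\[
\Sigma_w=\sum_{n\ge0}2^{-n}S^n\big(\sigma_{n\wedge1}-\delta_0\otimes\tau_{y_n}+\tfrac12\delta_1\otimes\tau_{y_{n+1}}\big)\succeq0.
\]
Hence $\mu\preceq_c\nu_w$.

Conversely, let $(X,Y)$ be a martingale coupling of $\mu$ and $\nu_w$. Define signed measures by
\[
\xi_n(f)=c\,\E\big[(f(Y)-f(X))\one_{\{n\le X_1<n+1\}}\big].
\]
Then $\xi_n\succeq0$ and $\sum_n\xi_n=\Sigma_w$. By Lemma \ref{lem:stay}, $\xi_n$ is supported on $D_n$. For $n\ge1$, the measure
\[
\sum_{j<n}(\xi_j-\sigma^{(j)})=-\sum_{j\ge n}(\xi_j-\sigma^{(j)})
\]
is supported on both $\{x_1\le n\}$ and $\{x_1\ge n\}$. It therefore equals $2^{-n}\delta_n\otimes\eta_n$ for a finite signed measure $\eta_n$ on $[0,1]$. With $\eta_0=\tau_{y_0}$ we obtain
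\[
\xi_n=2^{-n}S^n\big(\sigma_{n\wedge1}-\delta_0\otimes\eta_n+\tfrac12\delta_1\otimes\eta_{n+1}\big),\qquad n\ge0.
\]
By Proposition \ref{prop:square}(b), the vectors $y_n=\eta_n(h)$ solve \eqref{eq:mono}. Thus $w\in Z$, which proves \eqref{eq:main} for $d=2$.

\subsection{Proof of Theorem \ref{thm:main}: segments}

Let $T=\{\ell\in(0,1)^3:\ell_0+\ell_1+\ell_2=1\}$, viewed as an open triangle in $\R^2$ through two of its coordinates. Indices of $\ell$, and of $p$, $L$, $\varphi$ below, are taken modulo $3$. Put $\epsilon=1/64$. For $0<s\le\epsilon$ let $p_i(s)\in T$ be the point with $\ell_i=s$ and $\ell_{i-1}=2s$. The segment from $p_i(s)$ to $p_{i+1}(s/2)$ is
\[
L_i(s)=\{\ell\in T:\ \ell_i=s,\ \ell_{i-1}\ge2s,\ \ell_{i+1}\ge s/2\}.
\]
For $t\in I=(\epsilon/8,\epsilon]$ define $F_t:\mathbb S\to T\times[0,1]\subseteq\R^3$ by
\[
F_t(n+u,v)=\big((1-u)\,p_n(2^{-n}t)+u\,p_{n+1}(2^{-n-1}t),\ v\big),\qquad u,v\in[0,1].
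\]
It maps $D_n$ affinely and bijectively onto $L_n(2^{-n}t)\times[0,1]$, so it winds the strip into a spiral approaching $\partial T\times[0,1]$. For a law $\mu$ on $\mathbb S$, let $\tilde\mu$ be the law of $F_t(X)$, where $X\sim\mu$ and $t$ is independent and uniform on $I$.

\begin{lemma}\label{lem:spiral}
For chained $\mu,\nu$ we have $\mu\preceq_c\nu$ if and only if $\tilde\mu\preceq_c\tilde\nu$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a martingale coupling of $\mu,\nu$, independent of $t$. By Lemma \ref{lem:stay}, $(F_t(X),F_t(Y))$ is a martingale coupling of $\tilde\mu,\tilde\nu$.

For the converse we construct a convex function that keeps every martingale on one spiral. The function $\psi(r)=6r\log2-\log r$ is strictly convex, and $\psi(s)>\psi(1)$ for $s\le\epsilon$. Consequently
\begin{equation}\label{eq:sign}
\psi(r)-\psi(s)\text{ has the sign of }s-r,\qquad0<s\le\epsilon,\quad0<r<1.
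\end{equation}
Define functions on $T$ by
\[
\varphi_0=-\log\ell_0,\qquad\varphi_{i+1}=\varphi_i+\psi(\ell_{i+1})-\psi(\ell_i/2).
\]
This is consistent modulo $3$, since $\sum_i(\psi(\ell_i)-\psi(\ell_i/2))=\sum_i(3\ell_i-1)\log2=0$. Each $\varphi_i+\log\ell_i$ is affine, so $\varphi=\max_i\varphi_i$ is convex. Where $\ell_i=s\le\epsilon$, we have
\[
\varphi_{i+1}-\varphi_i=\psi(\ell_{i+1})-\psi(s/2),\qquad\varphi_{i-1}-\varphi_i=\psi(\ell_{i-1}/2)-\psi(s).
\]
Hence \eqref{eq:sign} gives
\begin{equation}\label{eq:contact}
L_i(s)=\{\ell\in T:\ \ell_i=s,\ \varphi(\ell)=\varphi_i(\ell)\}.
\end{equation}
At a common point of $L_i(s)$ and $L_{i+1}(s')$ we have $\varphi_i=\varphi_{i+1}$. By \eqref{eq:sign}, $s'=s/2$ and the point is the shared endpoint. Moreover, $(n,t)\mapsto(n\bmod3,2^{-n}t)$ is injective for $n\ge0$ and $t\in I$. It follows that $(t,x)\mapsto F_t(x)$ is injective on $I\times\mathbb S$. Being continuous on a $\sigma$-compact set, it has a Borel inverse.

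A martingale coupling of $\tilde\mu,\tilde\nu$ can thus be written as $\tilde X=F_t(X)$, $\tilde Y=F_{t'}(Y)$, with $X\sim\mu$ and $Y\sim\nu$. Regard $\varphi$ as a function on $T\times[0,1]$. For each value of $t$, the function $\varphi\circ F_t$ is affine on $D_n$, and it is $O(1+n)$ there uniformly in $t$. As $\mu,\nu$ are chained, $\E\varphi(\tilde Y)=\E\varphi(\tilde X)$. With $n=\lfloor X_1\rfloor$, which is a function of $\tilde X$, we have
\[
\varphi(\tilde X)=\varphi_n(\tilde X)\le\E[\varphi_n(\tilde Y)\mid\tilde X]\le\E[\varphi(\tilde Y)\mid\tilde X].
\]
Both inequalities are therefore equalities almost surely. By strict convexity of $-\log$, the first gives $\ell_n(\tilde Y)=2^{-n}t$. The second gives $\varphi(\tilde Y)=\varphi_n(\tilde Y)$. By \eqref{eq:contact}, $\tilde Y\in F_t(D_n)$, so $t'=t$ and $Y\in D_n$. Since $F_t$ is affine and injective on $D_n$, we conclude that $\E[Y\mid t,X]=X$. Hence $\mu\preceq_c\nu$.
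\end{proof}

Apply the linear map $\mu\mapsto\tilde\mu$ to the planar laws constructed above. By the lemma, \eqref{eq:main} is preserved. To identify the images, fix $u,v\in[0,1]$ and $n_0\ge0$. Substituting $s=2^{-n}t$ shows that
\[
\sum_{n\in\{n_0,n_0+3,\dots\}}2^{-n}\int_I\delta_{F_t(n+u,v)}\,dt
\]
is the image of Lebesgue measure on $(0,2^{-n_0}\epsilon]$ under the nonconstant affine map
\[
s\mapsto\big((1-u)p_{n_0}(s)+u\,p_{n_0+1}(s/2),\ v\big).
\]
So for $x\in\mathbb S$, the law of $x+(G,0)$ becomes a mixture of uniform laws on three segments, which is rational if $x$ is. This proves \eqref{eq:main} for $d=3$.

\subsection{Proof of Theorem \ref{thm:main}: densities and polytopes}

Now let $\mu,\nu_i\in\cE_3$ be the laws just obtained, and identify $\R^3$ with $\R^3\times\{0\}\subseteq\R^4$. Choose a rational simplex in $\R^4$ with one vertex at $0$ and the other four in $\{x_4>0\}$, such that no facet is parallel to any of the segments involved. Let $W$ be uniform on this simplex. A hat will denote convolution with the law of $W$.

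For $\nu=\sum_iw_i\nu_i$ we claim that
\begin{equation}\label{eq:smooth}
\mu\preceq_c\nu\quad\Longleftrightarrow\quad\hat\mu\preceq_c\hat\nu.
\end{equation}
Convolution preserves convex order. Conversely, let $(\hat X,\hat Y)$ be a martingale coupling of $\hat\mu,\hat\nu$. The fourth coordinates have the same law, so $\E(\hat Y_4-\hat X_4)^2=\E\hat Y_4^2-\E\hat X_4^2=0$. Condition on the event $\{\hat X_4\le\delta\}$, which almost surely equals $\{\hat Y_4\le\delta\}$. This shows that $\mu$ and $\nu$ are ordered after convolution with the law of $W$ given $W_4\le\delta$. That law is supported within distance $O(\delta)$ of $0$. Testing against convex Lipschitz functions and letting $\delta\downarrow0$ proves \eqref{eq:smooth}.

Call a minimum of finitely many affine functions \emph{polyhedral concave}. Nonnegative combinations of such functions are polyhedral concave. The uniform law on one of our segments $[a,b]$, convolved with the law of $W$, has density at $x$ proportional to the length of
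\[
\{r\in[0,1]:\ x-a-r(b-a)\text{ lies in the simplex}\}.
\]
Each facet gives an upper or a lower bound on $r$ that is affine in $x$. So the density has the form $q^+=q-\min(q,0)$ with $q$ polyhedral concave.

After a common rational homothety, $\hat\mu$ and all $\hat\nu_i$ are supported in $[0,1]^4$. By the above, $\hat\nu_i-\hat\mu$ has density $a_i-b_i$ with $a_i,b_i$ polyhedral concave. Put
\[
g=\Lambda+\sum_jb_j,\qquad g_i=\Lambda+a_i+\sum_{j\ne i}b_j,\qquad g_w=\sum_iw_ig_i,
\]
where the integer $\Lambda$ is so large that all these functions are at least $1$ on the cube. They have the same integral $c$ over the cube, and $g_w-g$ is the density of $\hat\nu-\hat\mu$. By \eqref{eq:smooth}, the densities $g/c$ and $g_i/c$ give \eqref{eq:main} for $d=4$.

Finally, fix an integer $\Lambda'\ge\max_{[0,1]^4}g$ and define convex polytopes in $[0,1]^4\times\R$ by
\[
P=\{(x,r):|r|\le g(x)/\Lambda'\},\qquad Q_w=\{(x,r):|r|\le g_w(x)\}.
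\]
Let $X$ and $Y$ have densities $g/c$ and $g_w/c$, and let $U$ be uniform on $[-1,1]$. The uniform law $\mathrm{Unif}(P)$ is the law of $(X,R'U)$, with $0\le R'\le1$ and $U$ independent of $(X,R')$. Each of $\mathrm{Unif}(Q_w)$ and $\sum_iw_i\mathrm{Unif}(Q_{e_i})$ is the law of a vector $(Y,RU)$, with $R\ge1$ and $U$ independent of $(Y,R)$.

Let $f$ be convex on $\R^5$. Then $x\mapsto\E f(x,U)$ is convex. The map $r\mapsto\E f(x,rU)$ is even and convex, hence nondecreasing on $[0,\infty)$. For $w\in Z$ we obtain
\[
\E f(X,R'U)\le\E f(X,U)\le\E f(Y,U)\le\E f(Y,RU).
\]
For $w\notin Z$, convex order already fails for the first four coordinates. This proves \eqref{eq:main} for $d=5$, both for the mixture and for $\nu_w=\mathrm{Unif}(Q_w)$.

Every step of the construction preserves rationality, and the size of its output is bounded in terms of $m$ and the size of its input. This gives (i) and (ii). For $d\le4$, let $\nu_w$ in (iii) be the mixture itself. For $d=2,3$ its atoms or segments are fixed and its weights are linear in $w$. For $d=4,5$, write $g_i=\min_jg_{ij}$ with $g_{ij}$ affine. Then $g_w=\min_{j_1,\dots,j_m}\sum_iw_ig_{ij_i}$, so the parameters are again affine in $w$. This proves (iii). \qed

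\section{Numerical tests}\label{sec:num}

The algorithms of \cite[Section 4]{WZ} search for a finitely supported $\rho$ with $C(\nu,\rho)<C(\mu,\rho)$. For $d\in\{3,4,5\}$ and rational $\mu,\nu\in\cE_d$, the number $V(\mu,\nu)$ can indeed be computed to any prescribed accuracy. To do so, minimize the right side of \eqref{eq:WZ} over a finite net of rational polyhedral convex $1$-Lipschitz functions on a cube containing the supports. Our results do not obstruct such approximations. They show that there is no rule for when to stop.

\begin{corollary}\label{cor:atoms}
Let $d\in\{3,4,5\}$. There is no computable function $k(\mu,\nu)\ge1$ of rational $\mu,\nu\in\cE_d$ with either of the following properties.
\begin{enumerate}[(i)]
\item Whenever $\mu\npreceq_c\nu$, some $\rho$ with at most $k(\mu,\nu)$ atoms satisfies $C(\nu,\rho)<C(\mu,\rho)$.
\item Whenever $\mu\npreceq_c\nu$, we have $V(\mu,\nu)\le-1/k(\mu,\nu)$.
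\end{enumerate}
\end{corollary}

\section{Model-independent arbitrage}\label{sec:arb}

Suppose that European options on $d$ assets are priced by $\mu$ at one maturity and by $\nu$ at a later one. This market is free of model-independent arbitrage exactly when $\mu\preceq_c\nu$. Otherwise an arbitrage is given by a calendar spread in a convex payoff $f$ with $\nu(f)<\mu(f)$; see \cite[Section 5]{WZ}.

If the later marginal is a mixture of $m$ scenarios, Theorem \ref{thm:main} shows that the arbitrage-free weights can form any closed convex subset of $\Delta_m$, already for two assets. For three assets with bounded prices, the proof of Corollary \ref{cor:atoms} shows that the number of affine pieces needed in the payoff $f$ has no computable bound.

\section{Remaining proofs}\label{sec:rem}

For $t\ge0$ and $H\subseteq\N$ put
\[
w^t=\frac{(1,t,t^2)}{1+t+t^2},\qquad Z_H=\{w\in\Delta_3:\ (j^2-1)w_1-2jw_2+w_3\ge0\text{ for all }j\in H\}.
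\]
Then $w^t\in Z_H$ if and only if $|t-j|\ge1$ for all $j\in H$. In particular, for $n\in\N$ we have $w^n\in Z_H$ if and only if $n\notin H$.

\begin{proof}[Proof of Corollary \ref{cor:und}]
Let $H$ be the halting set. It is computably enumerable, so $Z_H$ is effective. Theorem \ref{thm:main} gives a fixed rational $\mu$ and a computable sequence of rational $\nu_{w^n}\in\cE_d$ of bounded size, with $\mu\preceq_c\nu_{w^n}$ if and only if $n\notin H$. Conversely, as noted at the start of Section \ref{sec:proof}, a search through all finite maxima of rational affine functions finds a violation exactly when $\mu\npreceq_c\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:omin}]
Apply Theorem \ref{thm:main}(iii) to $Z_H$, where $H$ consists of the multiples of $4$. The parameters of $\nu_{w^t}$ are rational functions of $t$. If convex order for size $N$ were definable, then so would be $\{t\ge0:w^t\in Z_H\}$. This set has infinitely many connected components.
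\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:atoms}]
Under (ii), computing $V(\mu,\nu)$ to within $1/(3k(\mu,\nu))$ would decide convex order, contrary to Corollary \ref{cor:und}.

For (i), let $\rho=\sum_{j\le k}\rho_j\delta_{y_j}$. Kantorovich duality states that
\[
C(\nu,\rho)=\inf_{c\in\R^k}\Big(\nu(f_c)+\sum_j\rho_jc_j\Big),\qquad f_c(x)=\max_{j\le k}\big(\langle x,y_j\rangle-c_j\big),
\]
and likewise for $\mu$. So $C(\nu,\rho)<C(\mu,\rho)$ implies $\nu(f)<\mu(f)$ for some maximum $f$ of $k$ affine functions.

Given $\mu$, $\nu$ and $k$, these integrals are obtained from the coefficients of $f$ by a bounded number of field operations and comparisons. Indeed, one cuts the supports into simplices on which $f$ and the density are affine, and integrates over each. The existence of such an $f$ is thus an explicit first-order sentence over the real field, which is decidable by \cite{Tar}. A computable bound as in (i) would again decide convex order.
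\end{proof}

\end{document}
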